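\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\curl}{curl}
\def\d{\,\mathrm{d}}
\def\e{\varepsilon}
\def\H{\mathbb{H}}
\def\Hf{\mathbb{H}_{\mathrm{fin}}}
\def\V{\mathbb{V}}
\def\G{\mathbb{G}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\O{\mathcal{O}}
\def\A{\mathrm{A}}
\def\B{\mathrm{B}}
\def\C{\mathrm{C}}
\def\D{\mathrm{D}}
\def\F{\mathrm{F}}
\def\K{\mathrm{K}}
\def\L{\mathcal{L}}
\def\M{\mathrm{M}}
\def\N{\mathrm{N}}
\def\P{\mathrm{P}_{\mathbb{H}}}
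\def\Q{\mathrm{Q}}
\def\W{\mathrm{W}}
\def\p{\mathfrak{p}}
\newcommand{\step}[2]{\smallskip\noindent\textbf{Step #1:} \emph{#2}}

\begin{document}

\title[Energy observations for 2D SCBF equations]{Reconstruction up to isometry of 2D no-slip stochastic convective Brinkman-Forchheimer flows ($r=1,3$) from the kinetic energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Convective Brinkman-Forchheimer equations, Navier-Stokes equations, partial observation, carr\'e du champ, no-slip condition, optimal stopping}
\subjclass[2020]{Primary 60H15, 93B07; Secondary 35R30, 60G35, 76D05}

\begin{abstract}
We study the 2D stochastic convective Brinkman-Forchheimer (SCBF) equations
\[
\mathrm{d}u+[-\mu\Delta u+(u\cdot\nabla)u+\alpha u+\beta|u|^{r-1}u+\nabla p]\d t=\sqrt{\Q}\d\W,\qquad\nabla\cdot u=0,
\]
with the no-slip condition in a bounded, smooth, simply connected domain $\O$. Here $\mu>0$, $\alpha,\beta\geq0$ and $r\in\{1,3\}$, so the Navier-Stokes equations are included. The covariance $\Q$ is injective, each of its eigenspaces lies in an eigenspace of the Stokes operator $\A$, and $\Tr(\A\Q)<\infty$; an example is $\Q=\A^{-s}$, $s>2$. We ask how much of the flow is revealed by an exact record of the single scalar $\int_\O|u(t)|^2$, when the coefficients and the initial law are known. We prove that its record on any interval of positive times, however short, almost surely determines the velocity field at each time of that interval, up to an isometry of $\O$ preserving $\Q$. This is false for the stationary Stokes flow and for Galerkin truncations, where the signs of the modes are lost. The proof rests on a flux law linking the high modes to the boundary value of the projected nonlinearity, and on a rigidity theorem for that boundary value. As an application, optimal stopping problems with invariant costs have the same value under observation of the energy as under full observation.
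\end{abstract}
\maketitle

\section{Introduction}
This article concerns the information carried by the kinetic energy of a randomly forced fluid in a container.

\subsection{The model}
Let $\O\subset\R^2$ be a bounded, simply connected domain with $\C^\infty$ boundary. The SCBF equations for the velocity $X$ and the pressure $p$ read
\begin{equation}\label{model}
\left\{\begin{aligned}
\mathrm{d}X+[-\mu\Delta X+(X\cdot\nabla)X+\alpha X+\beta|X|^{r-1}X+\nabla p]\d t&=\sqrt{\Q}\d\W&&\text{in }\O,\\
\nabla\cdot X&=0&&\text{in }\O,\\
X&=0&&\text{on }\partial\O.
\end{aligned}\right.
\end{equation}
The constants $\mu,\alpha,\beta$ are the Brinkman, Darcy and Forchheimer coefficients. The choice $\alpha=\beta=0$ gives the stochastic Navier-Stokes equations.

Building on \cite{BDD,BS}, Gautam and Mohan \cite{GM} studied the Kolmogorov operator of \eqref{model} and its carr\'e du champ identity, for $\Tr(\A\Q)<\infty$ and large viscosity. They applied these to an infinite horizon control problem and to an optimal stopping problem. In their example of the latter, the terminal cost depends only on the energy
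\[
\mathcal{E}(t)=\int_\O|X(t,\xi)|^2\d\xi .
\]
Both problems suppose that the whole velocity field can be seen. This suggests the following question.
\begin{center}
\emph{What does an observer know about the flow, if only $\mathcal{E}$ is recorded?}
\end{center}
The flow is driven by infinitely many independent Brownian motions, and $\mathcal{E}$ is one real process whose balance law does not even contain the convective term. We show that the observer nevertheless knows everything that symmetry permits. For $r\in\{1,3\}$ and a non-degenerate diagonal noise satisfying Hypothesis \ref{hyp}, the record of $\mathcal{E}$ on an interval $I\subset(0,\infty)$ determines $X(t)$, $t\in I$, up to an isometry of $\O$ (Theorem \ref{main}). If $\O$ has no symmetry, then $X$ itself is determined. No condition on the size of the viscosity is needed.

\subsubsection{Determining a flow from partial data}
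Determining modes \cite{FP} and continuous data assimilation (see \cite{Ki} for SCBF equations) recover a flow asymptotically in time, from a number of measurements that depends on the parameters. Delay embedding theorems \cite{Ta,Ro} use one generic observable, but concern finite-dimensional invariant sets of deterministic systems. Their stochastic version \cite{SBDH} gives an embedding for a given realization of the forcing. In filtering theory, the question whether noiseless observations reveal the signal is studied in \cite{vH} for finite-state and linear Gaussian models. In our problem the forcing is not observed, the state is infinite-dimensional, and the observable is prescribed and highly symmetric. We know of no earlier exact reconstruction result for a stochastic fluid equation in this situation.

\subsubsection{Related ideas}
It is classical that a noiseless observation carries information in its quadratic variation (cf.\ \cite{JL}). For quadratic forms of Brownian motion, the iteration of this remark goes back to Yor \cite{Yo} and to Auerhan and L\'epingle \cite{AL}. These works are the closest to ours, and Lemma \ref{cdc}(iii) is their argument. That infinitely many modes can reveal a drift exactly is familiar from parameter estimation \cite{HRo}.

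We also use the fact that the Helmholtz-Hodge projection does not preserve zero boundary values. It is pointed out as an obstacle in \cite{GM}, and it underlies the compatibility conditions of \cite{HR,Te}. Goodair \cite{Go} recently used it to disprove the existence of strong solutions for transport noise. The pairing with harmonic functions in \eqref{dual}, the Lie bracket identity behind the symmetry of $\p$, and an increment estimate related to \eqref{incr} all appear there. Finally, reading the geometry of a boundary from a Dirichlet-to-Neumann map is standard in inverse problems \cite{LU}, and Proposition \ref{rigid} is in the spirit of \cite{Ar}.

\subsection{Difficulties, strategies and novelties}
Iterating the carr\'e du champ, starting from the energy, yields the energy in each eigenspace of $\Q$ and nothing more. These quantities are unchanged if the sign of any mode is reversed. For a finite-dimensional truncation, Girsanov's theorem shows that the signs cannot be recovered (Remark \ref{sharp}). A proof must therefore use both the nonlinearity and infinitely many modes. Ours has three ingredients.

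The first is a flux law (Proposition \ref{flux}). The projected nonlinearity $\F(X)$ has a tangential boundary value $\gamma\F(X)$, which the viscous term must cancel. This transfers energy to the high modes at a rate that is not masked by the noise. As a result, $\|\gamma\F(X)\|^2_{\mathrm{L}^2(\partial\O)}$ can be computed from the energies of the modes, although it depends on their signs.

The second is an extension of the carr\'e du champ calculus to this functional, which is not known to be a semimartingale (Lemma \ref{tame}). From it we deduce that two states which cannot be distinguished differ by an orthogonal map that commutes with $\A$ and preserves the quartic form $\|\gamma\B(x)\|^2_{\mathrm{L}^2(\partial\O)}$, where $\B$ is the projected convective term.

The third is deterministic: up to sign, every such map comes from an isometry of $\O$ (Proposition \ref{rigid}). Testing the quartic form on small eddies near the wall shows that the map acts on the wall vorticity by a weighted change of variable. A three-term boundary layer expansion then shows that this change of variable preserves length and curvature.

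Our result has the following limits. The exponent $r=2$, which is allowed in \cite{GM}, is not covered, since we use that $\F$ is a polynomial. We do not treat multiply connected domains. For a disc, we do not prove that the isometry is independent of time. The observation must be exact and continuous in time, and no stability under measurement errors is claimed.

\subsection{Organization of the paper}
Sections \ref{sec2} and \ref{sec3} fix the setting. Section \ref{sec4} contains the deterministic results, and Section \ref{sec5} constructs the functions of the state that the energy reveals. The main theorem is proved in Section \ref{sec6}. The last two sections apply it to the control problems of \cite{GM}.

\section{Mathematical Formulation}\label{sec2}

\subsection{Function spaces}
Write $(a_1,a_2)^\perp=(-a_2,a_1)$. Let $n$ be the outer unit normal, $\tau=n^\perp$ the tangent, $\ell$ the arclength and $\kappa$ the curvature of $\partial\O$ (positive for a disc). Let $\rho$ be the distance to $\partial\O$. As $\O$ is simply connected, the usual spaces of solenoidal fields are
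\[
\H=\nabla^\perp\mathrm{H}^1_0(\O),\qquad\V=\nabla^\perp\mathrm{H}^2_0(\O),
\]
with $\|u\|_\H=\|u\|_{\mathrm{L}^2}$ and $\|u\|_\V=\|\nabla u\|_{\mathrm{L}^2}$. We write $(\cdot,\cdot)$ for the product of $\mathrm{L}^2(\O)$, and $\langle\cdot,\cdot\rangle_\partial$, $\|\cdot\|_\partial$ for the product and norm of $\mathrm{L}^2(\partial\O)$. The \emph{tangential trace} and the \emph{wall vorticity} of a field $u$ are
\[
\gamma u=(u\cdot\tau)|_{\partial\O},\qquad\omega_u=(\curl u)|_{\partial\O}.
\]
The harmonic extension of $g\in\C^\infty(\partial\O)$ is denoted by $\phi_g$.

The Helmholtz-Hodge projection is $\P f=\nabla^\perp\chi$, where $\Delta\chi=\curl f$ and $\chi|_{\partial\O}=0$. Elliptic regularity, the trace theorem and Green's formula give
\begin{align}
\|\gamma\P f\|_\partial&\leq C\|f\|_{\mathrm{W}^{1,3/2}},\label{trace}\\
\langle\gamma\P f,g\rangle_\partial&=(\curl f,\phi_g)=-(f,\nabla^\perp\phi_g)\quad\text{for }f\in\mathrm{W}_0^{1,3/2}(\O;\R^2).\label{dual}
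\end{align}
For smooth $u\in\H$ and $f\in\H\cap\mathrm{H}^1$, we also have
\begin{equation}\label{green}
(-\Delta u,f)=(\curl u,\curl f)-\langle\omega_u,\gamma f\rangle_\partial .
\end{equation}

\subsection{Linear operator}
Let $\A=-\P\Delta$, with $\D(\A)=\V\cap\mathrm{H}^2$. Let $\{e_k\}$ be an orthonormal basis of $\H$ with $\A e_k=\lambda_ke_k$. Its linear span $\Hf$ consists of fields that are smooth up to the boundary. For smooth $u=\nabla^\perp\psi\in\V$,
\begin{equation}\label{Aform}
\A u=-\nabla^\perp(\Delta\psi-\phi_{\omega_u}).
\end{equation}
For $\e>0$, we set
\[
\M_\e=\e\A(\mathrm{I}+\e^2\A)^{-1},\qquad\N_\e=\M_\e\A^{-1/2}.
\]
Then $\|\N_\e\|\leq\frac12$, and $\N_\e\to0$ strongly in $\H$ as $\e\to0$.

\subsection{Bilinear operator}
Let $\B(u,w)=\P(u\cdot\nabla)w$ and $\B(u)=\B(u,u)$. For $u,w\in\D(\A)$, define
\[
\p(u,w)=\gamma\B(u,w),\qquad\p(u)=\p(u,u),\qquad\Psi(u)=\|\p(u)\|_\partial^2 .
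\]
The field $(u\cdot\nabla)w-(w\cdot\nabla)u$ is solenoidal and vanishes on $\partial\O$, so $\p$ is symmetric. By \eqref{trace}, and by \eqref{dual} and an integration by parts,
\begin{equation}\label{pbound}
\|\p(u,w)\|_\partial\leq C\|u\|_\V\|\A w\|_\H,\qquad|\langle\p(w),g\rangle_\partial|\leq C_g\|w\|_\H^2\quad\text{for smooth }g.
\end{equation}
Let $\Psi[\cdot,\cdot,\cdot,\cdot]$ be the symmetric four-linear form of $\Psi$. It is continuous on $\D(\A)$, and
\begin{equation}\label{polar}
3\Psi[w,w,a,v]=\langle\p(w),\p(a,v)\rangle_\partial+2\langle\p(w,a),\p(w,v)\rangle_\partial .
\end{equation}

\subsection{Nonlinear operator}
For $r=1$ the Forchheimer term can be absorbed in the Darcy term. We therefore take $r=3$ and allow $\beta=0$. Set
\[
\mathcal{C}(u)=\P(|u|^2u),\qquad\F=\B+\beta\mathcal{C},\qquad\L=\mu\A+\alpha\mathrm{I},\qquad\Phi(u)=\|\gamma\F(u)\|_\partial^2 .
\]
By \eqref{trace},
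\begin{equation}\label{cbound}
\|\gamma\P((u\cdot v)w)\|_\partial\leq C\|u\|_\V\|v\|_\V\|w\|_\V .
\end{equation}
Let $Y\in\{\B,\mathcal{C}\}$ and $x\in\D(\A)$. H\"older's and Sobolev's inequalities give the following bounds, with $C$ depending only on an upper bound for $\|x\|_\V$:
\begin{equation}\label{Ybound}
\begin{gathered}
\|Y(x)\|_\H\leq C\|\A x\|_\H,\qquad\|Y(x)\|_{\mathrm{H}^1}\leq C\|\A x\|_\H^2,\\
|(Y'(x)h,w)|\leq C\|\A x\|_\H\min\{\|h\|_\H\|w\|_\V,\|h\|_\V\|w\|_\H\},\\
|(Y''(x)(h,h),w)|\leq C\|h\|_\V^2\|w\|_\V .
\end{gathered}
\end{equation}

\section{Stochastic convective Brinkman-Forchheimer equations}\label{sec3}
Let $\W$ be a cylindrical Wiener process in $\H$ on a stochastic basis $(\Omega,\mathscr{F},\{\mathscr{F}_t\},\mathbb{P})$ satisfying the usual conditions. The following is assumed in the rest of the paper.

\begin{hypothesis}\label{hyp}
The domain $\O$ is bounded, smooth and simply connected, $\mu>0$, $\alpha,\beta\geq0$ and $r\in\{1,3\}$. Moreover, $\Q e_k=q_ke_k$, where
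\[
q_k>0,\qquad\Tr(\A\Q)=\sum_k\lambda_kq_k<\infty,\qquad q_k=q_l\ \Longrightarrow\ \lambda_k=\lambda_l .
\]
\end{hypothesis}

Since $\lambda_k\asymp k$, this covers $\Q=\A^{-s}$ for $s>2$ and $\Q=e^{-\A}$, whatever the multiplicities of the $\lambda_k$.

Let $\H_1,\H_2,\dots$ be the eigenspaces of $\Q$, with eigenvalues $\sigma_j$ and orthogonal projections $\Pi_j$. Each $\H_j$ is finite-dimensional and lies in an eigenspace of $\A$. The letters $J,J',J_i$ denote finite subsets of $\mathbb{N}$. We put $\Pi_J=\sum_{j\in J}\Pi_j$ and $\H_J=\Pi_J\H$, and we define $\Pi_{\leq m}$ and $\Pi_{>m}$ in the same way.

\subsection{Abstract formulation of the stochastic system}
After projection, \eqref{model} becomes
\begin{equation}\label{eq}
\mathrm{d}X+[\L X+\F(X)]\d t=\sqrt\Q\d\W .
\end{equation}
For every $\mathscr{F}_0$-measurable $X(0)\in\H$, this equation has a pathwise unique solution, with paths in $\C([0,T];\H)\cap\mathrm{L}^2(0,T;\V)$ for all $T$, and the solution is a Markov process. See \cite{Mo}, \cite[Sections 3 and 4]{GM}, and \cite{KS} for $\beta=0$.

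\begin{lemma}\label{reg}
Let $I=[t_0,t_1]\subset(0,\infty)$. Then $X\in\C(I;\V)\cap\mathrm{L}^4(I;\D(\A))$, $\mathbb{P}$-a.s. In particular, $X$ is an $\H$-valued It\^o process on $I$, with drift in $\mathrm{L}^2(I;\H)$.
\end{lemma}
\begin{proof}
The Gaussian process $Z(t)=\int_0^te^{-(t-s)\L}\sqrt\Q\d\W(s)$ is continuous in $\V$ and satisfies $\E\|\A Z(t)\|_\H^2\leq\Tr(\A\Q)/(2\mu)$. Hence $Z\in\mathrm{L}^4(0,t_1;\D(\A))$ a.s. The difference $v=X-Z$ solves $v'+\L v=-\F(X)$. By the inequalities of Agmon and Gagliardo-Nirenberg,
\begin{equation}\label{Fb}
\|\F(x)\|_\H^2\leq C\|x\|_\H\|x\|_\V^2\|\A x\|_\H+C\|x\|_\H^2\|x\|_\V^4 .
\end{equation}
Testing with $\A v$, which is justified by Galerkin approximation and uniqueness, we obtain
\[
\frac{\mathrm{d}}{\mathrm{d}t}\|v\|_\V^2+\frac\mu2\|\A v\|_\H^2\leq C\|\A Z\|_\H^2+C\|X\|_\H^2\|X\|_\V^2\big(\|v\|_\V^2+\|Z\|_\V^2\big).
\]
Apply Gr\"onwall's inequality pathwise, from a time $t_*<t_0$ at which $v(t_*)\in\V$. This gives $v\in\C([t_*,t_1];\V)\cap\mathrm{L}^2(t_*,t_1;\D(\A))$. Then $\F(X)\in\mathrm{L}^4(t_*,t_1;\H)$ by \eqref{Fb}. Analytic semigroups in Hilbert spaces have maximal $\mathrm{L}^4$-regularity \cite{dS}, so $v\in\mathrm{L}^4(I;\D(\A))$.
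\end{proof}

\subsection{Symmetries}
A Euclidean isometry $\Upsilon$ with $\Upsilon(\O)=\O$ acts on $\H$ by the orthogonal map $R_\Upsilon u=(\D\Upsilon)^{-1}u\circ\Upsilon$. This map commutes with $\A$, $\B$ and $\mathcal{C}$, and
\[
\gamma R_\Upsilon u=\det(\D\Upsilon)\,(\gamma u)\circ\Upsilon,\qquad\omega_{R_\Upsilon u}=\det(\D\Upsilon)\,\omega_u\circ\Upsilon .
\]
Let $\G$ be the group of those $R_\Upsilon$ that commute with $\Q$. It is compact in the strong topology, and it is finite unless $\O$ is a disc. For $R\in\G$, the process $RX$ solves \eqref{eq} with the noise $R\W$, and it has the same energy as $X$.

\section{Some Auxiliary Results}\label{sec4}

\subsection{Wall vorticity and the boundary layer}

\begin{lemma}\label{vort}
\emph{(i)} If $\A e=\lambda e$ and $\omega_e=0$, then $e=0$.

\emph{(ii)} The space $\{\omega_a:a\in\Hf\}$ is dense in $\C^1(\partial\O)$.
\end{lemma}
\begin{proof}
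(i) By \eqref{Aform}, the stream function $\psi\in\mathrm{H}^2_0(\O)$ of $e$ satisfies $-\Delta\psi=\lambda\psi$. Its extension by zero solves the same equation in $\R^2$, and so vanishes, as the Fourier transform shows.

(ii) Let $h\in\C^\infty(\partial\O)$. By prescribing normal derivatives up to order three, choose a smooth $\psi$ with $\psi=\partial_n\psi=0$, $\Delta\psi=h$ and $\partial_n\Delta\psi=\partial_n\phi_h$ on $\partial\O$. Then $a=\nabla^\perp\psi$ has $\omega_a=h$, and $a\in\D(\A^2)$ by \eqref{Aform}. Hence $\Pi_{\leq m}a\to a$ in $\D(\A^2)\subset\mathrm{H}^4\subset\C^2(\overline\O)$.
\end{proof}

Let $\mathcal{D}_0g=\partial_n\phi_g$ be the Dirichlet-to-Neumann map. On a smooth, simply connected planar domain, it differs from $(-\partial_\ell^2)^{1/2}$ by a smoothing operator (see \cite{Ed}).

\begin{lemma}[Boundary layer expansion]\label{layer}
For $g\in\C^\infty(\partial\O)$, as $\e\to0$,
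\begin{equation}\label{Sigma}
\Sigma_\e(g):=\sum_k\frac{|\langle\omega_{e_k},g\rangle_\partial|^2}{\lambda_k(1+\e^2\lambda_k)}=\e^{-1}\|g\|_\partial^2+\mathfrak{a}(g)+\e\,\mathfrak{b}(g)+O(\e^2),
\end{equation}
where $\mathfrak{a}(g)$ does not depend on $\e$ and
\[
\mathfrak{b}(g)=\big\|\mathcal{D}_0g+\tfrac\kappa2g\big\|_\partial^2-\tfrac12\|g'\|_\partial^2+\tfrac18\|\kappa g\|_\partial^2 .
\]
Moreover, for $f,\tilde f\in\H\cap\mathrm{H}^1$ and small $\e$,
\begin{equation}\label{Mlim}
|(\M_\e f,\tilde f)|\leq C\|f\|_{\mathrm{H}^1}\|\tilde f\|_{\mathrm{H}^1},\qquad\lim_{\e\to0}(\M_\e f,\tilde f)=\langle\gamma f,\gamma\tilde f\rangle_\partial .
\end{equation}
\end{lemma}
\begin{proof}
\step{1}{The Brinkman problem.}
For $z\geq0$, let $v_z\in\H$ be the smooth solution of $\P(z-\Delta)v_z=0$, $\gamma v_z=g$. Put $\Lambda_zg=\omega_{v_z}$. By \eqref{green},
\begin{equation}\label{Lam}
\langle\Lambda_zg,\gamma f\rangle_\partial=(\curl v_z,\curl f)+z(v_z,f),\qquad f\in\H\cap\mathrm{H}^1 .
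\end{equation}
Thus $\Lambda_z$ is symmetric, and $\langle\Lambda_zg,g\rangle_\partial$ is the minimum of $\|\curl f\|_{\mathrm{L}^2}^2+z\|f\|_\H^2$ over $\gamma f=g$. In particular, $0\leq\langle\Lambda_zg,g\rangle_\partial\leq C(1+z)\|g\|^2_{\mathrm{H}^1(\partial\O)}$. Combining \eqref{green} for $u=e_k$, $f=v_z$ with \eqref{Lam} for $f=e_k$, we get
\begin{equation}\label{coef}
(v_z,e_k)=-\frac{\langle\omega_{e_k},g\rangle_\partial}{z+\lambda_k}.
\end{equation}
From now on $z=\e^{-2}$. By \eqref{coef} and \eqref{Lam},
\begin{equation}\label{SL}
\Sigma_\e(g)=z(v_z,v_0)=\langle(\Lambda_z-\Lambda_0)g,g\rangle_\partial .
\end{equation}

\step{2}{A scalar problem.}
For smooth $h$, let $(z-\Delta)\varphi=0$, $\varphi|_{\partial\O}=h$, and set $\mathcal{D}_zh=\partial_n\varphi$. Near the boundary,
\[
\Delta=\partial_\rho^2-\frac{\kappa}{1-\kappa\rho}\partial_\rho+\Big(\frac1{1-\kappa\rho}\partial_\ell\Big)^2 .
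\]
Seek $\varphi$ in the form $e^{-y}(h+\e p_1+\e^2p_2+\cdots)$, where $y=\rho/\e$ and the $p_i$ are polynomials in $y$ vanishing at $y=0$. They are determined recursively, and
\[
p_1=\tfrac12\kappa hy,\qquad p_2=\tfrac38\kappa^2hy^2+\big(\tfrac12h''+\tfrac18\kappa^2h\big)y .
\]
A truncation of high order, cut off away from $\partial\O$, solves the equation up to any prescribed power of $\e$ in any given Sobolev norm. The elliptic estimates for $z-\Delta$ in that norm lose only a fixed power of $\e$. Hence, in $\C^\infty(\partial\O)$,
\[
\e(\mathcal{D}_z-\mathcal{D}_0)h=h-\e T_1h-\e^2T_2h+O(\e^3),\qquad T_1=\mathcal{D}_0+\tfrac\kappa2,\quad T_2=\tfrac12\partial_\ell^2+\tfrac{\kappa^2}8 .
\]

\step{3}{Proof of \eqref{Sigma}.}
The field $z^{-1}\nabla^\perp(\varphi-\phi_h)$ solves the Brinkman problem and has curl $\varphi$. Therefore $\Lambda_z[\e^2(\mathcal{D}_z-\mathcal{D}_0)h]=h$. Apply this to
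\[
h_\e=\e^{-1}g+T_1g+\e(T_1^2+T_2)g .
\]
By Step 2, $\Lambda_z(g+g_\e)=h_\e$ with $g_\e=O(\e^3)$ in $\C^\infty(\partial\O)$. By symmetry and the bound in Step 1,
\[
\langle\Lambda_zg,g\rangle_\partial=\langle h_\e,g\rangle_\partial-\langle h_\e,g_\e\rangle_\partial+\langle\Lambda_zg_\e,g_\e\rangle_\partial=\langle h_\e,g\rangle_\partial+O(\e^2).
\]
Together with \eqref{SL}, this proves \eqref{Sigma}.

\step{4}{Proof of \eqref{Mlim}.}
Since $\M_\e\geq0$, we may take $\tilde f=f=\nabla^\perp\psi$, with $\psi\in\mathrm{H}^2\cap\mathrm{H}^1_0$. The spectral theorem gives
\[
\e(\M_\e f,f)=\min_{v\in\V}\big(\|f-v\|_\H^2+\e^2\|v\|_\V^2\big).
\]
Take $v=\nabla^\perp(\chi(\rho/\e)\psi)$, where $\chi$ is smooth, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. On the layer $\{\rho<2\e\}$, we have $\int(\e^{-2}\psi^2+|f|^2)\leq C\e\|f\|_{\mathrm{H}^1}^2$. This proves the bound in \eqref{Mlim}.

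It now suffices to find the limit for smooth $f$. Let $g=\gamma f$. Then $w=f-v_0\in\V$, and $(\M_\e w,w)\leq\e\|w\|_\V^2\to0$. By \eqref{coef}, $(\M_\e v_0,v_0)=\e\Sigma_\e(g)\to\|g\|_\partial^2$.
\end{proof}

\subsection{Small eddies near the wall}
Extend $n$ smoothly to $\overline\O$, and keep $\tau=n^\perp$. By \eqref{trace}, the formula $\K w=\gamma\P((w\cdot n)\tau)$ defines a bounded operator from $\V$ to $\mathrm{L}^2(\partial\O)$. By \eqref{dual},
\begin{equation}\label{Kdual}
\langle\K w,g\rangle_\partial=-\int_\O(w\cdot n)(n\cdot\nabla\phi_g)\d\xi .
\end{equation}

\begin{lemma}\label{eddy}
\emph{(i)} For $a\in\Hf$ and $w\in\D(\A)$, we have $\|\p(w,a)-\omega_a\K w\|_\partial\leq C_a\|w\|_\H$.

\emph{(ii)} For every $\zeta\in\partial\O$, there are $w_m\in\D(\A)$ such that $\|w_m\|_\H\to0$ and $|\K w_m|^2\d\ell$ converges weakly to the Dirac mass at $\zeta$.
\end{lemma}
\begin{proof}
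(i) Put $\varpi=\curl a$. Since $a$ is solenoidal and vanishes on $\partial\O$, we have $\partial_na=\varpi\tau$ there. Hence $|(w\cdot\nabla)a-\varpi(w\cdot n)\tau|\leq C\rho|w|$ in $\O$. Caccioppoli's inequality and the $\mathrm{L}^2$-boundedness of the harmonic extension give
\[
\|\rho\nabla\phi_g\|_{\mathrm{L}^2}\leq2\|\phi_g\|_{\mathrm{L}^2}\leq C\|g\|_\partial .
\]
So, by \eqref{dual},
\[
\langle\p(w,a),g\rangle_\partial=-\int_\O(w\cdot n)(n\cdot\varpi\nabla\phi_g)\d\xi+O(\|w\|_\H\|g\|_\partial).
\]
The function $\varpi\phi_g-\phi_{\omega_ag}$ vanishes on $\partial\O$, and its Laplacian is $2\nabla\cdot(\phi_g\nabla\varpi)-\phi_g\Delta\varpi$. Its $\mathrm{H}^1$-norm is therefore at most $C\|g\|_\partial$. It follows that $\|\varpi\nabla\phi_g-\nabla\phi_{\omega_ag}\|_{\mathrm{L}^2}\leq C\|g\|_\partial$. Now use \eqref{Kdual} with $\omega_ag$ in place of $g$.

(ii) Choose coordinates with $\zeta=0$ and $n(0)=(0,-1)$. The function $\phi(\xi)=\xi_1/|\xi-n(0)|^2$ is harmonic away from $n(0)$. Choose $\psi\in\C_c^\infty(\{\xi_2>0\})$ with $c_0=\int\psi\,\partial_1\partial_2\phi\neq0$, and put $w_m(\xi)=m^{1/2}(\nabla^\perp\psi)(m\xi)$. For large $m$, this field is supported in $\O$, and $\|w_m\|_\H=Cm^{-1/2}$.

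For large $m$, the function $\phi(m\,\cdot)$ is harmonic near $\overline\O$. Its boundary value $g_m$ satisfies $|g_m(\xi)|\leq C(1+m|\xi|)^{-1}$, so that $\|g_m\|_\partial\leq Cm^{-1/2}$. By \eqref{Kdual} and scaling,
\[
\langle\K w_m,g_m\rangle_\partial=m^{-1/2}(c_0+o(1)).
\]
Thus $\liminf\|\K w_m\|_\partial>0$. If $g$ vanishes on a fixed neighbourhood of $\zeta$, then $|\nabla\phi_g|\leq C\|g\|_\partial$ on a smaller one. Hence $\K w_m\to0$ in $\mathrm{L}^2$ outside every neighbourhood of $\zeta$. It remains to divide $w_m$ by $\|\K w_m\|_\partial$.
\end{proof}

For $a,v\in\Hf$, the function $\p(a,v)$ is smooth. So \eqref{pbound}, \eqref{polar} and Lemma \ref{eddy}(i) give
\begin{equation}\label{asym}
\Big|3\Psi[w,w,a,v]-2\int_{\partial\O}\omega_a\omega_v|\K w|^2\d\ell\Big|\leq C_{a,v}\|w\|_\H\big(\|w\|_\H+\|\K w\|_\partial\big),\qquad w\in\D(\A).
\end{equation}

For $j\notin J'$, define a cubic vector field $V_{j,J'}:\H\to\H_j$ by
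\[
(V_{j,J'}(x),v)=\Psi[\Pi_{J'}x,\Pi_{J'}x,\Pi_{J'}x,v],\qquad v\in\H_j .
\]
These fields will provide the observer with a basis of each $\H_j$.

\begin{lemma}\label{frame}
Let $j\in J$ and $d=\dim\H_j$. There are $J_1,\dots,J_d$, disjoint from $J$, such that the polynomial $\det(V_{j,J_1}(x),\dots,V_{j,J_d}(x))$ is not identically zero. In particular, $\Psi\not\equiv0$.
\end{lemma}
\begin{proof}
We claim that for every $J'$ and every $v\in\H_j\setminus\{0\}$, there is $u\in\Hf\cap\H_{J'}^\perp$ with $\Psi[u,u,u,v]\neq0$.

Suppose not. By continuity and polarization, $\Psi[w,w,a,v]=0$ for all $w,a\in\D(\A)\cap\H_{J'}^\perp$. Take $w=w_m-\Pi_{J'}w_m$, with $w_m$ from Lemma \ref{eddy}(ii), and note that $\Pi_{J'}w_m\to0$ in $\V$. Then \eqref{asym} gives $\omega_a(\zeta)\omega_v(\zeta)=0$ for all $\zeta\in\partial\O$ and all $a\in\Hf\cap\H_{J'}^\perp$. By Lemma \ref{vort}(i), there is an arc on which $\omega_v$ has no zero. The restrictions to this arc of the $\omega_a$, $a\in\Hf$, then form a finite-dimensional space. This contradicts Lemma \ref{vort}(ii) and proves the claim.

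We now choose inductively sets $J_i$, disjoint from $J$ and from each other, and $u_i\in\H_{J_i}$, such that the vectors $V_{j,J_i}(u_i)$ are linearly independent. At each stage, the claim is applied to a vector $v$ orthogonal to those already obtained. The determinant is non-zero at $x=u_1+\dots+u_d$.
\end{proof}

\subsection{A rigidity theorem}

\begin{proposition}\label{rigid}
Let $S$ be an orthogonal map of $\H$ such that $S\H_j=\H_j$ for all $j$ and $\Psi(Su)=\Psi(u)$ for all $u\in\Hf$. Then $S\in\G$ or $-S\in\G$.
\end{proposition}
\begin{proof}
The map $S$ commutes with $\A$ and $\Q$. By continuity and polarization, it preserves $\Psi[\cdot,\cdot,\cdot,\cdot]$ on $\D(\A)$.

\step{1}{Action on the wall vorticity.}
Fix $\zeta\in\partial\O$, take $w_m$ from Lemma \ref{eddy}(ii), and put $\tilde w_m=S^{-1}w_m$. Then $\|\tilde w_m\|_\H\to0$. By \eqref{asym}, for $a\in\Hf$,
\[
3\Psi[\tilde w_m,\tilde w_m,a,a]=3\Psi[w_m,w_m,Sa,Sa]\to2\,\omega_{Sa}(\zeta)^2 .
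\]
By Lemma \ref{vort}(ii), there is $a$ with $\omega_a\geq1$. For this $a$, \eqref{asym} shows that $\|\K\tilde w_m\|_\partial$ is bounded. Let $\nu$ be a weak limit point of the measures $|\K\tilde w_m|^2\d\ell$. Using \eqref{asym} once more, we get
\[
\int_{\partial\O}\omega_a^2\d\nu=\omega_{Sa}(\zeta)^2,\qquad a\in\Hf .
\]
Thus the quadratic form $g\mapsto\int g^2\d\nu$ has rank one on a dense subspace of $\C(\partial\O)$. So $\nu$ is a positive multiple of the Dirac mass at some point $\theta(\zeta)$. Two real linear forms with the same square agree up to sign. Hence there is $c(\zeta)\neq0$ such that
\begin{equation}\label{comp}
\omega_{Sa}(\zeta)=c(\zeta)\,\omega_a(\theta(\zeta)),\qquad a\in\Hf .
\end{equation}

\step{2}{$c$ is smooth and $\theta$ is a diffeomorphism.}
Choose $a_0,a_1,a_2\in\Hf$ whose wall vorticities are $\C^1$-close to $1,\xi_1,\xi_2$. Then $\iota=(\omega_{a_1},\omega_{a_2})/\omega_{a_0}$ is a smooth embedding of $\partial\O$ in $\R^2$. By \eqref{comp}, $\omega_{Sa_0}$ has no zero and $\iota\circ\theta=(\omega_{Sa_1},\omega_{Sa_2})/\omega_{Sa_0}$. So $\theta$ is smooth, and then so is $c$. The same argument for $S^{-1}$ gives a smooth map $\tilde\theta$. Composing the two identities \eqref{comp}, we find $\iota\circ\theta\circ\tilde\theta=\iota=\iota\circ\tilde\theta\circ\theta$. Hence $\tilde\theta=\theta^{-1}$.

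\step{3}{$\theta$ preserves length and curvature.}
Let $Ug=c\,(g\circ\theta)$. Both $U$ and its $\mathrm{L}^2$-adjoint $U^*$ are bijections of $\C^\infty(\partial\O)$. We have $U\omega_{e_k}=\omega_{Se_k}$, and $\{Se_k\}$ is an orthonormal eigenbasis of $\A$ with the same eigenvalues as $\{e_k\}$. Therefore $\Sigma_\e(U^*g)=\Sigma_\e(g)$. By \eqref{Sigma}, $U^*$ preserves $\|\cdot\|_\partial$ and $\mathfrak{b}$. Consequently $U=(U^*)^{-1}$ preserves them too, also for complex $g$. Preservation of the norm means that $c^2=|\theta'|$.

Let $f$ be real and smooth, and let $k\in(2\pi/|\partial\O|)\mathbb{Z}$. As $\mathcal{D}_0-(-\partial_\ell^2)^{1/2}$ is smoothing,
\begin{align}
\mathfrak{b}(g)&=\tfrac12\|g'\|_\partial^2+O\big(\|g\|_\partial\|g\|_{\mathrm{H}^1(\partial\O)}\big),\label{b1}\\
\mathfrak{b}(e^{ik\ell}f)&=\frac{k^2}2\int f^2\d\ell+|k|\int\kappa f^2\d\ell+O(1),\qquad|k|\to\infty.\label{b2}
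\end{align}
Take $g=e^{ik\ell}f$ in $\mathfrak{b}(Ug)=\mathfrak{b}(g)$. By \eqref{b1}, the terms of order $k^2$ give
\[
\int|\theta'|^3(f\circ\theta)^2\d\ell=\int f^2\d\ell=\int|\theta'|(f\circ\theta)^2\d\ell .
\]
As $f$ is arbitrary, $|\theta'|=1$. So $\theta(\ell)=\ell_0\pm\ell$, and $c$ is a constant equal to $1$ or $-1$. Now \eqref{b2} applies to $Ug$ as well. The terms of order $|k|$ give $\int\kappa(f\circ\theta)^2\d\ell=\int\kappa f^2\d\ell$ for all $f$, that is, $\kappa\circ\theta=\kappa$.

\step{4}{Conclusion.}
A plane curve is determined up to isometry by its curvature as a function of arclength. Hence $\theta$ is the restriction of a Euclidean isometry $\Upsilon$, and $\Upsilon(\O)=\O$. By \eqref{comp}, for a suitable fixed sign, $(S\mp R_\Upsilon)e_k$ has zero wall vorticity for every $k$. This field lies in an eigenspace of $\A$, so it vanishes by Lemma \ref{vort}(i). Thus $S=\pm R_\Upsilon$. Finally, $R_\Upsilon$ commutes with $\Q$ because $S$ does.
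\end{proof}

\section{Observable functions}\label{sec5}
Fix a solution $X$ of \eqref{eq} and an interval $I=[t_0,t_1]$, with $0<t_0<t_1$. Let $\mathscr{E}_I$ be the $\sigma$-field generated by $\mathcal{E}=(\|X(t)\|_\H^2)_{t\in I}$ and the null sets.

\begin{definition}
A Borel function $f:\D(\A)\to\R$ is \emph{observable} if there is a Borel function $\Theta_f$ on $I\times\C(I)$ such that $f(X(t))=\Theta_f(t,\mathcal{E})$, $\mathrm{d}t\otimes\mathbb{P}$-a.e.
\end{definition}

Linear combinations and pointwise limits of observable functions are observable. Suppose that $f(X)\in\mathrm{L}^1(I)$ a.s. Then, by Lebesgue's differentiation theorem, $f$ is observable if and only if $\int_s^{s'}f(X)\d t$ is $\mathscr{E}_I$-measurable for all $s<s'$ in a dense subset of $I$.

\subsection{The carr\'e du champ}

\begin{lemma}\label{cdc}
Let $f,g$ be continuous polynomials on $\H$.
\begin{enumerate}
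\item[(i)] If $f$ and $g$ are observable, then so is $\Gamma(f,g)=(\Q\D f,\D g)$.
\item[(ii)] If $f\not\equiv0$, then almost surely $f(X(t))\neq0$ for a.e.\ $t\in I$.
\item[(iii)] Each function $\|\Pi_jx\|_\H^2$ is observable.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{reg} and It\^o's formula, $f(X)$ and $g(X)$ are continuous semimartingales on $I$, with covariation $\int\Gamma(f,g)(X)\d t$. The covariation is a limit in probability of sums of products of increments. This proves (i).

The occupation times formula gives $\int_I1_{\{f(X)=0\}}\Gamma(f,f)(X)\d t=0$. As $\Q$ is injective, $\D f(X(t))=0$ for a.e.\ $t$ at which $f(X(t))=0$. If $f$ is not constant, then some $(\D f,e_k)$ is a non-zero polynomial of lower degree. So (ii) follows by induction on the degree.

Since $\Gamma(\|x\|_\H^2,(\Q^mx,x))=4(\Q^{m+1}x,x)$, all the functions $(\Q^mx,x)$ are observable. Each $\sigma_j$ is isolated in the spectrum of $\Q$, so $\Pi_j$ is a norm limit of polynomials in $\Q$. This proves (iii).
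\end{proof}

\subsection{The flux law}
Let $I_0$ be the set of $t\in I$ such that $X(t)\in\D(\A)$ a.s. It has full measure in $I$, by Lemma \ref{reg}.

\begin{proposition}\label{flux}
Let $Y\in\{\B,\mathcal{C}\}$, and let $s<s'$ belong to $I_0$. Then, in probability,
\begin{equation}\label{fluxlaw}
\lim_{\e\to0}\int_s^{s'}(\M_\e\L X,Y(X))\d t=-\int_s^{s'}\langle\gamma\F(X),\gamma Y(X)\rangle_\partial\d t .
\end{equation}
Moreover, $\Phi$ is observable.
\end{proposition}
\begin{proof}
Let $f_\e(x)=(\M_\e x,Y(x))$ and $b=\L X+\F(X)$. Apply It\^o's formula to $f_\e(\Pi_{\leq m}X)$ and let $m\to\infty$, using Lemma \ref{reg} and \eqref{Ybound}. We get
\begin{equation}\label{ito}
\int_s^{s'}(\M_\e b,Y(X))\d t=f_\e(X(s))-f_\e(X(s'))+\int_s^{s'}\mathcal{R}_\e\d t+\int_s^{s'}(\sqrt\Q\,\D f_\e(X),\mathrm{d}\W),
\end{equation}
where
\[
\mathcal{R}_\e=-(Y'(X)b,\M_\e X)+\sum_kq_k\Big[(Y'(X)e_k,\M_\e e_k)+\tfrac12(Y''(X)(e_k,e_k),\M_\e X)\Big].
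\]
Note that $\|\M_\e x\|_\V=\|\N_\e\A x\|_\H$, and that $\sqrt\Q\,\M_\e=(\A\Q)^{1/2}\N_\e$ with $\A\Q$ bounded. Hence \eqref{Ybound} gives, with $C$ depending on $\sup_I\|X\|_\V$,
\begin{align*}
|\mathcal{R}_\e|&\leq C(1+\|\A X\|_\H^2)\Big(\|\N_\e\A X\|_\H+\sum_k\lambda_kq_k\|\N_\e e_k\|_\H\Big),\\
\|\sqrt\Q\,\D f_\e(X)\|_\H&\leq C\|\N_\e Y(X)\|_\H+C\|\A X\|_\H\|\N_\e\A X\|_\H .
\end{align*}
Recall that $\N_\e$ is uniformly bounded and tends to zero strongly, and that $\A X\in\mathrm{L}^4(I;\H)$. By dominated convergence, these two quantities tend to zero a.s.\ in $\mathrm{L}^1(I)$ and $\mathrm{L}^2(I)$, respectively. Also $f_\e(x)\to0$ for $x\in\D(\A)$. So the right-hand side of \eqref{ito} tends to zero in probability. On the other hand, \eqref{Mlim}, \eqref{Ybound} and dominated convergence give
\[
\int_s^{s'}(\M_\e\F(X),Y(X))\d t\to\int_s^{s'}\langle\gamma\F(X),\gamma Y(X)\rangle_\partial\d t\quad\text{a.s.}
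\]
This proves \eqref{fluxlaw}.

Next, apply It\^o's formula in the same way to $\frac12(\M_\e\L x,x)$. The stochastic integral tends to zero in probability, because $\|\sqrt\Q\,\M_\e\L X\|_\H\leq C\|\N_\e\L X\|_\H$. By linearity, \eqref{fluxlaw} also holds for $Y=\F$. Therefore, in probability,
\[
\int_s^{s'}\Phi(X)\d t=\lim_{\e\to0}\bigg\{\frac12(\M_\e\L X,X)\Big|_s^{s'}+\int_s^{s'}(\M_\e\L X,\L X)\d t-\frac{s'-s}2\Tr(\M_\e\L\Q)\bigg\}.
\]
Since $\A$ is a multiple of the identity on each $\H_j$, the expression in braces depends only on the continuous processes $\|\Pi_jX\|_\H^2$. It is $\mathscr{E}_I$-measurable by Lemma \ref{cdc}(iii).
\end{proof}

\subsection{Differentiation of observable functions}
Call $f:\D(\A)\to\R$ \emph{tame} if it is a finite sum of terms $f_m(x,\dots,x)$, where $f_m$ is $m$-linear and
\[
|f_m(x_1,\dots,x_m)|\leq C\|x_i\|_\V\prod_{l\neq i}\|\A x_l\|_\H\quad\text{for every }i .
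\]
In this case $\D f:\D(\A)\to\V'$ is continuous and bounded on bounded sets. The function
\[
\partial_jf(x):=\langle\D f(x),\Pi_jx\rangle
\]
is again tame. Continuous polynomials on $\H$ are tame. So is $\Phi$, by \eqref{pbound}, \eqref{cbound} and the symmetry of $\p$.

\begin{lemma}\label{tame}
If $f$ is tame and observable, then $\partial_jf$ is observable.
\end{lemma}
\begin{proof}
We compute a covariation by regularization, in the sense of \cite{RV}. Fix $t_0\leq s<s'<t_1$. Write $\triangle_hu(t)=u(t+h)-u(t)$, $\mathcal{W}=\sqrt\Q\,\W$ and $\mathcal{Y}=X-\mathcal{W}$. Then $\mathcal{W}$ is a Wiener process in $\V$, and $\mathcal{Y}\in\mathrm{H}^1(I;\H)$ a.s.

\step{1}{The increments of $\mathcal{Y}$ are negligible in $\V$.}
Take the $\V$-product of $\triangle_h\mathcal{Y}=\triangle_hX-\triangle_h\mathcal{W}$ with $\Pi_{>m}\triangle_h\mathcal{Y}$, and add the low modes. This gives
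\[
\|\triangle_h\mathcal{Y}\|_\V^2\leq C_m\|\triangle_h\mathcal{Y}\|_\H^2+2\|\triangle_h\mathcal{Y}\|_\H\|\triangle_h\A X\|_\H+\|\Pi_{>m}\triangle_h\mathcal{W}\|_\V^2 .
\]
In $\mathrm{L}^2(s,s';\H)$ we have $\triangle_h\mathcal{Y}=O(h)$ and $\triangle_h\A X=o(1)$ a.s. The last term has mean $h\Tr(\Pi_{>m}\A\Q)$. Letting $h\to0$ and then $m\to\infty$, we obtain
\begin{equation}\label{incr}
\frac1h\int_s^{s'}\|\triangle_h\mathcal{Y}\|_\V^2\d t\to0\quad\text{in probability.}
\end{equation}

\step{2}{The covariation.}
Let $g(x)=\frac12\|\Pi_jx\|_\H^2$, and let $\chi(t)$ be the indicator of $\{\|\A X(t)\|_\H\leq N\}$. By Lemma \ref{cdc}(iii), both $g$ and $\|\A x\|_\H^2$ are observable. Hence
\[
\mathcal{I}_h=\frac1h\int_s^{s'}\chi(t)\chi(t+h)\,\triangle_h[f(X)](t)\,\triangle_h[g(X)](t)\d t
\]
is $\mathscr{E}_I$-measurable. Write each increment as the integral of the derivative along the segment from $X(t)$ to $X(t+h)$. Then
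\[
\mathcal{I}_h=\int_s^{s'}\langle\Xi_h,h^{-1}\triangle_hX\otimes\triangle_hX\rangle\d t,
\]
where $\Xi_h$ is bounded by a deterministic constant in the Hilbert tensor product $\V'\otimes\V'$. Translations in time are continuous in measure, so $\Xi_h\to\Xi:=\chi\,\D f(X)\otimes\Pi_jX$ in $\mathrm{L}^2(\mathrm{d}t\otimes\mathbb{P})$.

By \eqref{incr}, replacing $\triangle_hX$ with $\triangle_h\mathcal{W}$ causes an error that tends to zero in probability. The process $h^{-1}\triangle_h\mathcal{W}\otimes\triangle_h\mathcal{W}$ has bounded second moments in $\V\otimes\V$ and constant mean $\sum_kq_ke_k\otimes e_k$. Its values at times more than $h$ apart are independent. So its average over any fixed interval converges to this mean in $\mathrm{L}^2(\mathbb{P})$. Approximating $\Xi$ in $\mathrm{L}^2(\mathrm{d}t\otimes\mathbb{P})$ by step functions of time, we conclude that
\[
\mathcal{I}_h\to\sigma_j\int_s^{s'}\chi\,\partial_jf(X)\d t\quad\text{in probability.}
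\]
Thus $1_{\{\|\A x\|_\H\leq N\}}\partial_jf(x)$ is observable. Let $N\to\infty$.
\end{proof}

\begin{corollary}\label{obs}
Fix $J$. Let each of $v_1,\dots,v_4$ be a vector field of the form $V_{j,J'}$, with $j\in J$ and $J'\cap J=\emptyset$. Then the following functions are observable:
\begin{equation}\label{list}
(v_1(x),x),\qquad(v_1(x),v_2(x)),\qquad\Psi[v_1(x),v_2(x),v_3(x),v_4(x)] .
\end{equation}
\end{corollary}
\begin{proof}
Let $f$ be tame and observable, and split it into parts that are homogeneous in $\Pi_jx$. The operator $\partial_j$ multiplies each part by its degree. So each part is obtained by applying a polynomial in $\partial_j$ to $f$, and it is tame and observable by Lemma \ref{tame}. It follows that $f$ remains observable when finitely many of the components $\Pi_jx$ are multiplied by constants.

In particular, $\Phi(c\,\Pi_{J'}x+\Pi_{>m}x)$ is observable for every $J'$, $c\in\R$ and large $m$. Letting $m\to\infty$ and taking the coefficient of $c^4$, we see that $\Psi(\Pi_{J'}x)$ is observable for every $J'$. For $v=V_{j,J'}$, the part of $\Psi(\Pi_{J'\cup\{j\}}x)$ that is linear in $\Pi_jx$ equals $4(v(x),x)$. So $g_v(x)=(v(x),x)$ is observable.

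Now let $f,g$ be observable polynomials depending on finitely many modes. We claim that each term of
\[
\Gamma(f,g)=\sum_j\sigma_j(\Pi_j\D f,\Pi_j\D g)
\]
is observable. By the first paragraph, we may assume that $f$ and $g$ are homogeneous in every $\Pi_jx$. The terms then have distinct multidegrees, and the claim follows from Lemma \ref{cdc}(i) and the first paragraph.

Since $\Pi_j\D g_v=v$, the derivative $(\D f,v)$ is observable for every such $f$. The fields $v_i$ take values in $\H_J$ and do not depend on $\Pi_Jx$. Hence the derivative of $g_{v_1}$ along $v_2$ is $(v_1,v_2)$. For the same reason, differentiating $\Psi(\Pi_Jx)$ successively along $v_1,\dots,v_4$ gives $24\,\Psi[v_1,v_2,v_3,v_4]$.
\end{proof}

\section{Reconstruction from the energy: Main result}\label{sec6}

\begin{theorem}\label{main}
Assume Hypothesis \ref{hyp}. Let $X$ solve \eqref{eq} with an arbitrary initial law on $\H$, and let $I=[t_0,t_1]$, where $0<t_0<t_1$. There is a Borel set $\mathcal{Z}\subset\C(I;\H)$ with $\mathbb{P}\{X|_I\in\mathcal{Z}\}=1$ such that, for all $x,y\in\mathcal{Z}$,
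\[
\|x(t)\|_\H=\|y(t)\|_\H\ \text{ for all }t\in I\quad\Longrightarrow\quad y(t)\in\G x(t)\ \text{ for all }t\in I .
\]
If $\O$ is not a disc, then $y=Rx$ on $I$ for a single $R\in\G$.

Consequently, $f(X(t))$ is $\mathscr{E}_I$-measurable for every $t\in I$ and every $\G$-invariant Borel function $f$ on $\H$. If $\G$ is trivial, then $X|_I$ is $\mathscr{E}_I$-measurable.
\end{theorem}

\begin{proof}
\step{1}{The set $\mathcal{Z}$.}
Fix a countable set $I_1\subset I_0$ that is dense in $I$. Choose $\e_m\to0$ such that \eqref{fluxlaw}, with $Y=\B$, holds a.s.\ along $\e_m$ for all $s<s'$ in $I_1$. For every pair $j\in J$, fix sets $J_1,\dots,J_d$ as in Lemma \ref{frame}. Let $\mathcal{Z}$ consist of the paths $x\in\C(I;\V)\cap\mathrm{L}^4(I;\D(\A))$ with the following properties:
\begin{enumerate}
\item[(a)] $f(x(t))=\Theta_f(t,\|x(\cdot)\|_\H^2)$ for a.e.\ $t$, for each of the countably many functions $f$ in \eqref{list};
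\item[(b)] for a.e.\ $t$, none of the chosen determinants vanishes at $x(t)$, and $\Psi(x(t))>0$;
\item[(c)] $x$ satisfies \eqref{fluxlaw}, with $Y=\B$, along $\e_m$ for all $s<s'$ in $I_1$;
\item[(d)] if $\G$ is finite, then $Rx(t)\neq x(t)$ for all $t\in I$ and $R\in\G\setminus\{\mathrm{I}\}$.
\end{enumerate}
These are Borel conditions. The path of $X$ satisfies (a) and (c) almost surely, by Corollary \ref{obs} and the choice of $\e_m$.

The first part of (b) follows from Lemma \ref{cdc}(ii). For the second part, recall that $\Psi\not\equiv0$. By \eqref{pbound}, for a suitable smooth $g$, the function $\langle\p(\cdot),g\rangle_\partial$ extends to a non-zero continuous quadratic form on $\H$. Lemma \ref{cdc}(ii) applies to it as well.

For (d), let $R=R_\Upsilon\neq\mathrm{I}$. Some ball in $\O$ is disjoint from its image under $\Upsilon$, and $R$ fixes no non-zero field supported in that ball. So $\ker(\mathrm{I}-R)$ has infinite codimension. Project $X$ on a plane orthogonal to this kernel. On $[t_0/2,t_1]$, the projection is a non-degenerate planar Brownian motion plus an adapted drift that is a.s.\ square integrable. Points are polar for planar Brownian motion. By localization and Girsanov's theorem, the projection a.s.\ does not vanish on $I$.

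\step{2}{An orthogonal map.}
Let $x,y\in\mathcal{Z}$ have the same energy. Fix a time $t$ at which (a) and (b) hold for both paths, and write $u=x(t)$, $\tilde u=y(t)$. By (a), each function in \eqref{list} takes the same value at $u$ and at $\tilde u$.

Fix $J$, and consider the fields $v=V_{j,J_i}$ chosen for the indices $j\in J$. By (b), the vectors $v(u)$ form a basis of $\H_J$, made of bases of the spaces $\H_j$. The vectors $v(\tilde u)$ have the same Gram matrix. So $S_Jv(u)=v(\tilde u)$ defines an orthogonal map of $\H_J$ that preserves each $\H_j$. The first and third functions in \eqref{list} give
\[
S_J\Pi_Ju=\Pi_J\tilde u,\qquad\Psi\circ S_J=\Psi\ \text{ on }\H_J .
\]
Take $J=\{1,\dots,m\}$ and let $m\to\infty$. The orthogonal group of each $\H_j$ is compact, so a subsequence of the $S_J$ converges on every $\H_j$. The limit $S$ satisfies the assumptions of Proposition \ref{rigid}, and $Su=\tilde u$. Hence
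\begin{equation}\label{pm}
y(t)\in\G x(t)\cup(-\G x(t))
\end{equation}
for a.e.\ $t$. Since the paths are continuous and $\G$ is compact, \eqref{pm} holds for all $t\in I$.

\step{3}{The global sign.}
The set of $t$ with $y(t)\notin\G x(t)$ is open in $I$. Suppose that it is not empty. Then it contains an interval $[s,s']$ with $s<s'$ in $I_1$, and $y(t)\in-\G x(t)$ on this interval. By (c),
\[
\int_s^{s'}(\M_{\e_m}\L x,\B(x))\d t\to-\int_s^{s'}\big[\Psi(x)+\beta\langle\gamma\mathcal{C}(x),\p(x)\rangle_\partial\big]\d t,
\]
and the same holds for $y$. All three integrands are $\G$-invariant functions of the state. The function $\Psi$ is even, and the other two are odd. Adding the two relations gives $\int_s^{s'}\Psi(x)\d t=0$, which contradicts (b). So $y(t)\in\G x(t)$ for all $t\in I$.

\step{4}{The remaining assertions.}
If $\O$ is not a disc, then $\G$ is finite. The closed sets $\{t\in I:y(t)=Rx(t)\}$, $R\in\G$, cover $I$, and they are disjoint by (d). As $I$ is connected, one of them equals $I$.

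Finally, let $f$ be Borel and $\G$-invariant, and let $c\in\R$. Let $\mathcal{A}\subset\C(I)$ be the image of $\{x\in\mathcal{Z}:f(x(t))\leq c\}$ under the energy map. This set is analytic, hence universally measurable. By what has been proved, the events $\{f(X(t))\leq c\}$ and $\{\mathcal{E}\in\mathcal{A}\}$ agree on $\{X|_I\in\mathcal{Z}\}$. Hence $f(X(t))$ is $\mathscr{E}_I$-measurable.
\end{proof}

\begin{remark}\label{sharp}
\emph{(i)} The group $\G$ cannot be reduced in general. If the initial law is $\G$-invariant, then $RX$ has the same law and the same energy as $X$, for every $R\in\G$.

\emph{(ii)} The nonlinearity is needed. If $\F$ is removed from \eqref{eq}, then the law of the stationary solution is invariant under every change of signs of the components $\Pi_jX$.

\emph{(iii)} Infinitely many modes are needed. The Galerkin truncation of \eqref{eq} to $\H_J$ does not explode and has a locally bounded drift. By Girsanov's theorem, its law on $I$ is equivalent to that of $\Pi_J\sqrt\Q\,\W$. So any set of full measure contains, along with almost every path, all $2^{|J|}$ paths obtained from it by changing the signs of the components. These paths have the same energy.
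\end{remark}

\section{Applications in Control Theory: Infinite horizon problem}
The state equation of the infinite horizon problem in \cite[Section 7]{GM} is
\[
\mathrm{d}X^{\mathrm{U}}+[\L X^{\mathrm{U}}+\F(X^{\mathrm{U}})]\d t=\sqrt\Q\,\mathrm{U}\d t+\sqrt\Q\d\W,\qquad X^{\mathrm{U}}(0)=x_0\in\H,
\]
where the control $\mathrm{U}$ is progressively measurable and bounded in $\H$.

\begin{corollary}
Assume Hypothesis \ref{hyp}, let $\G$ be trivial, and fix $x_0$. For every $t>0$, there is a Borel map $\mathscr{D}_t:\C([t/2,t])\to\H$, independent of $\mathrm{U}$, such that
\[
X^{\mathrm{U}}(t)=\mathscr{D}_t\big((\|X^{\mathrm{U}}(s)\|_\H^2)_{s\in[t/2,t]}\big),\quad\mathbb{P}\text{-a.s.}
\]
In particular, every bounded feedback control is adapted to the completed filtration of the energy.
\end{corollary}
\begin{proof}
Let $\mathcal{Z}$ be given by Theorem \ref{main} for $\mathrm{U}=0$ and $I=[t/2,t]$. The energy map is continuous and injective on $\mathcal{Z}$. By the Lusin-Souslin theorem, its image is Borel and its inverse is Borel. By Girsanov's theorem and uniqueness in law, the laws of $X^{\mathrm{U}}$ and $X^0$ on $[0,t]$ are equivalent. Hence $X^{\mathrm{U}}|_I\in\mathcal{Z}$ a.s.
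\end{proof}

\section{Applications in Control Theory: Optimal stopping problem}
Let $\mathfrak{f}:[0,T]\times\H\to\R$ be Borel and $\mathfrak{g}:\H\to\R$ continuous, with
\[
\E\bigg[\int_0^T|\mathfrak{f}(t,X(t))|\d t+\sup_{t\leq T}|\mathfrak{g}(X(t))|\bigg]<\infty .
\]
For a stopping time $\vartheta\leq T$, consider the cost
\[
\mathcal{J}(\vartheta)=\E\bigg[\int_0^\vartheta\mathfrak{f}(t,X(t))\d t+\mathfrak{g}(X(\vartheta))\bigg].
\]

\begin{corollary}
Assume Hypothesis \ref{hyp}, and let $\mathfrak{f}(t,\cdot)$ and $\mathfrak{g}$ be $\G$-invariant. Then the infimum of $\mathcal{J}$ over all $\{\mathscr{F}_t\}$-stopping times equals its infimum over the stopping times of the completed filtration of the energy.
\end{corollary}
\begin{proof}
By dominated convergence, rounding a stopping time up to the grid $\{h,2h,\dots,T\}$, $h=T/m$, changes its cost by $o(1)$ as $m\to\infty$. So it suffices to treat stopping times with values in a fixed grid. Let $X(\cdot,x)$ be the solution starting at $x$. Define $u_m=\mathfrak{g}$ and
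\[
u_k(x)=\min\bigg\{\mathfrak{g}(x),\ \E\bigg[\int_0^h\mathfrak{f}(kh+t,X(t,x))\d t+u_{k+1}(X(h,x))\bigg]\bigg\},
\]
with $u_k(x)=\mathfrak{g}(x)$ wherever the expectation is not absolutely convergent. By the Markov property and backward induction, it is optimal to stop at the first time $kh$, $k\geq1$, at which $u_k(X(kh))=\mathfrak{g}(X(kh))$.

For $R\in\G$, the processes $X(\cdot,Rx)$ and $RX(\cdot,x)$ have the same law. So each $u_k$ is $\G$-invariant. By Theorem \ref{main} with $I=[h/2,kh]$, the optimal rule is a stopping time of the energy filtration.
\end{proof}

In the example of \cite{BS,GM}, the running cost is the enstrophy and the terminal cost is a function of the energy. Both are $\G$-invariant. Under Hypothesis \ref{hyp}, an observer of the energy alone therefore has the same optimal cost in that example as an observer of the whole flow.

\end{document}
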